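# Information Bounds for Semiparametric Regression Models with Multi-State Data from Scheduled Examinations

Claude

*Autonomous unpublished manuscript*

## Abstract

Many panel studies examine all subjects on the same few occasions. We ask how much such a study reveals about covariate effects in the proportional intensity model of Gu, Zeng, Heiss and Lin, when the baseline intensities are unspecified and the transitions may form cycles. Suppose that the linear predictors of adjacent transitions determine the covariates, as is typical with one or two covariates. Without random effects, we show that at generic baselines all the information is carried by the determinants of the diagonal blocks of the transition matrices. We give the bound in closed form and construct an estimator that is locally asymptotically minimax at every baseline. With a normal random intercept and a stronger condition, the information reduces to that in the first departure from the initial state, and subjects who start on a cycle contribute none. In the progressive three-state model with a random intercept, arbitrary covariates and an initially healthy cohort, no estimator of the effects on the second transition is root-$n$ consistent at all parameter values, however many examinations are scheduled.

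*Keywords:* Competing risks; Liouville's formula; Panel data; Proportional intensity; Random effects; Semiparametric efficiency

## 1 Introduction

Cohort studies and clinical trials often record the disease state of every subject on a common schedule, for instance at entry and then once a year. Between two examinations a subject may move several times, and may even leave a state and come back. Investigators want to know how covariates affect each type of move, and they would rather not specify the baseline intensities over periods in which nobody is seen.

With a single transition, the baseline enters the likelihood only through its integrals between examinations, so the problem is parametric (Prentice and Gloeckler, 1978). With several transitions, it also matters which intensities are large early in an interval and which are large late. The usual remedy is to make them constant or piecewise constant (Kalbfleisch and Lawless, 1985; Jackson, 2011). An (2004) showed that the competing risks model with nonparametric baselines is not identified from grouped durations, and concluded that a functional form is needed for inference. Gu et al. (2024) developed nonparametric maximum likelihood estimation for proportional intensity models with arbitrary baselines and random effects. Their theory requires examination times that have smooth densities and fill the study period. They also exclude cycles, as do Gomon and Putter (2024). To our knowledge, the efficiency bound for this model under a common schedule has not been determined.

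In this article, we determine the bound under a condition on the covariates, with cycles allowed. In the Markov model, Liouville's formula gives one regression equation for each communicating class and each interval. We show that these equations exhaust the information, and we use them to construct an efficient estimator. We then show that a random intercept removes all the information that comes after the first departure from the initial state. Singular information is known in mixed proportional hazards models with an unspecified mixing distribution (Hahn, 1994). Here the mixing distribution is normal, and the loss is due to the baselines. We also obtain results for arbitrary covariates, and exact non-identification for discrete ones.

Several of our tools come from other fields. The log-determinant of a transition matrix is the intrinsic time of Goodman (1970) and underlies the phylogenetic distance of Barry and Hartigan (1987). The use of Lie brackets to generate polynomials in a parameter comes from ensemble control (Li and Khaneja, 2006; Agrachev et al., 2016). Our genericity argument is in the spirit of Sontag (1992) and Friz and Shekhar (2013). The sample splitting follows Schick (1986) and Chernozhukov et al. (2018).

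## 2 Theory and Methods

### 2.1 Models, Data, and Likelihood

The process has $K$ states. Let $\mathcal D$ be the set of pairs $e=(j,k)$, $j\ne k$, for which a direct transition from the origin $j$ to the destination $k$ is possible. Two distinct transitions are *adjacent* if the origin of one is the origin or the destination of the other. Let $\mathcal C$ be the set of communicating classes other than absorbing states, and let $\mathcal D_C$ be the set of transitions with origin in $C$. For a matrix $M$, we write $M^{(j,k)}$ for an element and $M_C$ for the diagonal block on $C$.

Each subject has a bounded, time-independent covariate $X\in\mathbb R^d$. Given $X$ and $b$, the process is Markov on $[0,\tau]$, and transition $e$ has intensity
$$
\lambda_e(t)\,r_e,\qquad r_e=\exp(\beta_e^{\mathrm T}X+b).
$$
In the *Markov model*, $b=0$. In the *random-effects model*, $b\sim N(0,\sigma^2)$ with $\sigma^2>0$, independently of $X$ and the initial state. The baselines $\lambda_e$ are positive functions in $C^q[0,\tau]$, where $q\ge0$ is any fixed integer. With $u_1,\dots,u_K$ the canonical vectors, put $G_{jk}=u_j(u_k-u_j)^{\mathrm T}$. The transition matrix is the product integral
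$$
P(s,t)=\prod_{s<z\le t}\Big\{I+\sum_{e\in\mathcal D}r_e\lambda_e(z)G_e\,dz\Big\}.
$$

All subjects are examined at fixed times $0=\tau_0<\dots<\tau_N=\tau$. The data are $n$ independent copies of $(X,S_0,\dots,S_N)$, where $S_l$ is the state at $\tau_l$. The law of $(X,S_0)$ is held fixed. With $P_l=P(\tau_{l-1},\tau_l)$, the likelihood for one subject is
$$
E_b\prod_{l=1}^NP_l^{(S_{l-1},S_l)}.
$$

Let $a_{le}=\int_{\tau_{l-1}}^{\tau_l}\lambda_e(t)\,dt$. The full parameter is $\omega=(\beta,\lambda)$ and its finite-dimensional part is $\theta=(\beta,a)$. Both include $\sigma^2$ in the random-effects model. We use the $C^q$ norm for $\lambda$.

### 2.2 Determinant Regression

Consider the Markov model. The generator is block triangular, so Liouville's formula gives
$$
\det (P_l)_C=\delta_{lC}(X;\theta):=\exp\Big\{-\sum_{e\in\mathcal D_C}a_{le}\exp(\beta_e^{\mathrm T}X)\Big\}.\tag{1}
$$
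Let $\pi_{lj}(x)=\Pr(S_{l-1}=j\mid X=x)$. Let $\gamma_{lC}$ be the cofactor matrix of $(P_l)_C$, which equals 1 when $C$ is a single state. Define
$$
U_{lC}=\sum_{j,k\in C}\frac{1(S_{l-1}=j)}{\pi_{lj}(X)}\,\gamma_{lC}^{(j,k)}\big\{1(S_l=k)-P_l^{(j,k)}\big\}.
$$
Given $X$, these variables have mean zero, are uncorrelated, and have variances
$$
\nu_{lC}(X)=\sum_{j\in C}\frac1{\pi_{lj}(X)}\Big[\sum_{k\in C}P_l^{(j,k)}\big\{\gamma_{lC}^{(j,k)}\big\}^2-\{\det(P_l)_C\}^2\Big].
$$
With a dot for the gradient in $\theta$, put
$$
\tilde\ell=\sum_{l,C}\frac{\dot\delta_{lC}U_{lC}}{\nu_{lC}},\qquad
J_{\det}=E(\tilde\ell\tilde\ell^{\mathrm T})=\sum_{l=1}^N\sum_{C\in\mathcal C}E\Big(\frac{\dot\delta_{lC}\dot\delta_{lC}^{\mathrm T}}{\nu_{lC}}\Big).\tag{2}
$$

We estimate $\theta$ in three steps.

First, we split the sample into halves. On each half, we estimate $P_l^{(j,k)}(\cdot)$ by least squares regression of $1(S_l=k)$ on polynomials of degree $\lceil\log^2n\rceil$, using the subjects with $S_{l-1}=j$. We estimate $\pi_{lj}$ by regressing $1(S_{l-1}=j)$ on polynomials of degree $\lceil n^{1/(2d)}\rceil$. These estimates are truncated to $[0,1]$ and $[1/\log n,1]$, respectively. For each subject in the other half, we substitute them to obtain
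$$
Y_{lC}=\det(\hat P_l)_C+\hat U_{lC}
$$
and $\hat\nu_{lC}$, the latter truncated below at $1/\log n$.

Second, we minimize
$$
n^{-1}\sum_{i=1}^n\sum_{l,C}\{Y_{ilC}-\delta_{lC}(X_i;\theta)\}^2/\hat\nu_{lC}(X_i)\tag{3}
$$
over $\Theta=\mathcal B^{|\mathcal D|}\times[a_-,a_+]^{N|\mathcal D|}$, where $\mathcal B\subset\mathbb R^d$ is compact and $a_->0$.

Third, we attach the labels. The criterion (3) does not change when the vectors $(\beta_e,a_{1e},\dots,a_{Ne})$ are permuted within a set $\mathcal D_C$. Among these finitely many *relabellings* of the minimizer, $\hat\theta$ is one that minimizes
$$
\inf_\lambda\ n^{-1}\sum_{i,l,k}\big\{1(S_{il}=k)-P_l(X_i;\beta,\lambda)^{(S_{i,l-1},k)}\big\}^2,\tag{4}
$$
where the infimum is over the baselines with integrals $a$.

## 3 Asymptotic Theory

Fix smooth functions $\chi_l$ with integral one and compact support in $(\tau_{l-1},\tau_l)$. We vary $a_{le}$ by adding multiples of $\chi_l$ to $\lambda_e$, which defines the score $\ell_\theta$. A *shape direction* is a vector $h=(h_e)$ of $C^q$ functions with integral zero over every interval $(\tau_{l-1},\tau_l)$. Let $\ell_h$ be the score along $\lambda+\epsilon h$, and let $\mathcal T$ be the closure of these scores in $L_2$. The efficient information $J$ is defined by
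$$
v^{\mathrm T}Jv=\inf_hE(v^{\mathrm T}\ell_\theta+\ell_h)^2.\tag{5}
$$
A statement holds for *generic* $\lambda$ if, with $\beta$ and $\sigma^2$ fixed, it holds on a dense $G_\delta$ set of baselines. Each result uses only some of the following conditions.

**Condition 1.** For every non-absorbing state $j$, the function $\pi_{1j}$ is bounded away from zero.

**Condition 2.** For all adjacent $e$ and $f$, the covariate $X$ is almost surely a function of $(\beta_e^{\mathrm T}X,\beta_f^{\mathrm T}X)$.

**Condition 3.** The true $\theta$ is interior to $\Theta$, and the $\pi_{1j}$ are Lipschitz. The covariance matrix of $X$ is nonsingular, and the conditional law of $X_1$ given the other components almost surely has infinite support. The coefficients $\beta_{e1}$ of $X_1$, $e\in\mathcal D$, are linearly independent over the rationals.

**Condition 4.** For all adjacent $e$ and $f$, the covariate $X$ is almost surely a function of $(\beta_e-\beta_f)^{\mathrm T}X$. No closed class has exactly two states.

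**Remark 1.** Condition 1 parallels the condition on initial states in Gu et al. (2024). Condition 2 holds for almost every $\beta$ if $d\le2$, or if all but one of the covariates take finitely many values. The covariates and coefficients in both simulation studies of Gu et al. satisfy it. The last part of Condition 3 also holds for almost every $\beta$. Only the labelling step uses more than distinctness of the $\beta_{e1}$. The first part of Condition 4 holds for almost every $\beta$ if $X$ is scalar or has finite support. Closed two-state classes are special because their determinant is linear in the transition probabilities, and so survives averaging over $b$.

**Theorem 1.** *In the Markov model, under Conditions 1 and 2, $J\ge J_{\det}$ for every $\lambda$, and $J=J_{\det}$ for generic $\lambda$.*

**Theorem 2.** *In the Markov model, let Conditions 1 and 3 hold at $\omega_0$. Then $J_{\det}(\omega_0)$ is nonsingular. Under any sequence $\omega_n\to\omega_0$,*
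$$
n^{1/2}(\hat\theta-\theta_n)\to N\{0,J_{\det}(\omega_0)^{-1}\}\quad\text{in distribution.}
$$

For the random-effects model, let $T$ be the index of the first examination at which the subject is found outside $S_0$, with $T=\infty$ if there is none. If $S_0$ lies on a cycle, set $T=1$ instead. For a non-absorbing state $j$ on no cycle,
$$
\Pr(T>m\mid X,S_0=j)=E_b\exp\Big(-\sum_{l\le m}\sum_{e\in\mathcal D_{\{j\}}}a_{le}r_e\Big).
$$
Thus the law of $(X,S_0,T)$ depends only on $\theta$. Let $J_T$ be its Fisher information.

**Theorem 3.** *In the random-effects model, under Condition 4, $J\ge J_T$ for every $\lambda$, and $J=J_T$ for generic $\lambda$.*

The next result places no restriction on the number or the distribution of the bounded covariates.

**Theorem 4.** *For generic $\lambda$, the following hold.*

*(i) In the Markov model, suppose that Condition 1 holds and there are no cycles. Then $Jv=J_{\det}v$ for every $v$ whose $\beta_e$-component, for each $e$, lies in the span of the $\beta_f$ with the same origin as $e$.*

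*(ii) In the random-effects model with $\mathcal D=\{(1,2),(2,3)\}$ and $S_0=1$, we have $Jv=0$ for every $v$ that moves only $\beta_{23}$, and moves it in the span of $\beta_{12}$ and $\beta_{23}$.*

Although these equalities are generic, they give risk bounds at every baseline.

**Corollary 1.** *Let $\omega_0$ satisfy the conditions of Theorem 1 or 3, and let $J_0$ be $J_{\det}$ or $J_T$ at $\omega_0$, respectively. For $c\ne0$, put $\iota=\inf\{v^{\mathrm T}J_0v:c^{\mathrm T}v=1\}$. For all estimators $\hat\eta_n$, every neighbourhood $\mathcal N$ of $\omega_0$ and every $y>0$,*
$$
\liminf_n\sup_{\omega\in\mathcal N}{\Pr}_\omega\big(n^{1/2}|\hat\eta_n-c^{\mathrm T}\theta|>y\big)\ge2\Phi(-y\,\iota^{1/2}),\tag{6}
$$
*where $\Phi$ is the standard normal distribution function.*

*In the setting of Theorem 4(ii), let $c^{\mathrm T}\theta$ be any nonzero linear combination of the components of $\beta_{23}$. Then the left side of (6) equals one at every $\omega_0$, and the set of $\omega$ at which $\hat\eta_n$ is root-$n$ consistent is meagre.*

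**Corollary 2.** *Suppose that $X$ has finite support and the conditions of Theorem 1 or 3 hold. For $\lambda$ in an open dense set, the following is true. Let $\theta'$ be sufficiently close to $\theta$ and give the same $\delta_{lC}(X;\cdot)$ in the Markov model, or the same law of $(X,S_0,T)$ in the random-effects model. Then some parameter with finite-dimensional part $\theta'$ gives exactly the same law of the data as $\omega$.*

The Appendix contains the proofs. Under Conditions 1–3, Theorem 2 shows that $c^{\mathrm T}\hat\theta$ attains (6) as $\mathcal N$ shrinks, so $\hat\theta$ is locally asymptotically minimax. The matrix $J_{\det}$ is consistently estimated by the sample average of $\sum_{l,C}\dot\delta_{lC}\dot\delta_{lC}^{\mathrm T}/\hat\nu_{lC}$ at $\hat\theta$.

## 4 Applications

*Models without cycles.* Every class is a single state $j$, and $\nu_{lj}=\delta_{lj}(1-\delta_{lj})/\pi_{lj}$. Hence $\tilde\ell$ is the score of the binary likelihood that records only whether a subject stayed or left. Under the conditions of Theorem 1, a progressive chain is analysed efficiently by one complementary log-log regression for each state. Seeing that a subject has skipped a state adds nothing to first order. For competing risks, Theorem 4(i) gives $J=J_{\det}$ whenever the $\beta_e$ span $\mathbb R^d$. The observed causes then serve, asymptotically, only to label the coefficients estimated from all-cause survival.

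*A reversible model.* For $1\rightleftarrows2$, write $p_1=P_l^{(1,2)}$ and $p_2=P_l^{(2,1)}$. Then
$$
\delta_{lC}=1-p_1-p_2,\qquad \nu_{lC}=\frac{p_1(1-p_1)}{\pi_{l1}}+\frac{p_2(1-p_2)}{\pi_{l2}}.
$$
Under Conditions 1 and 3, a single follow-up examination gives root-$n$ estimates of the effects on both onset and recovery.

*A two-arm illness–death trial.* In the Markov model, let $X\in\{0,1\}$ and $\beta_{12}\notin\{0,\beta_{13}\}$. For state 1, equation (1) gives two linear equations in $(a_{l,12},a_{l,13})$. They remain solvable when $(\beta_{12},\beta_{13})$ is perturbed. By Corollary 2, for an open dense set of baselines the identified set for these two coefficients has nonempty interior, whatever the value of $N$. The alternatives match the whole transition matrices, so this also holds when everyone starts in state 1.

*The dementia model.* Gu et al. (2024) fitted the chain from normal cognition to mild impairment to dementia, with a random intercept. Their examination times vary between subjects. Suppose instead that an initially normal cohort is examined on a common schedule with $N\ge2$. Without the random intercept, the subjects who are impaired at $\tau_1$ yield a root-$n$ estimator of $\beta_{23}$. With it, Corollary 1 rules out any estimator that is root-$n$ consistent throughout the model.

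This happens even though $\beta_{23}$ is identified whenever the support of $X$ has an interior point. To see this, note that $P_1^{(1,2)}$ and $P_1^{(1,3)}$ are at most constant multiples of $r_{12}/(1+r_{23})$ and $r_{12}r_{23}/(1+r_{23})$, respectively. The reverse bounds hold when $r_{12}\le2$. Averaging over $b$ gives
$$
\log\frac{\Pr(S_1=3\mid x)}{\Pr(S_1=2\mid x)}=\beta_{23}^{\mathrm T}x+O(1)\quad\text{on }\{x:\beta_{12}^{\mathrm T}x\le0\}.
$$
The probabilities are real analytic in $x$, so they are identified on all of $\mathbb R^d$. The displayed set is determined by $\Pr(S_1=1\mid x)$, and therefore $\beta_{23}$ is determined.

## 5 Discussion

Under a common schedule, the shapes of the baselines between examinations can imitate almost any small change in the transition matrices. Under our conditions, only the determinants resist this imitation, and with a random intercept only the first sojourn does. Smoothness assumptions do not help, because $q$ is arbitrary. For the design of a study with random effects, the results favour enrolling subjects in each transient state of a progressive disease, since adding common examinations does not restore the lost information.

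The results are asymptotic, and we have not studied finite samples. The imitation may require large shape directions, so the destinations of transitions can still be useful at moderate $n$, especially when the intervals are short. We have not determined the best rate when the information is zero. When Conditions 2 and 4 fail, Theorem 4 describes the information only in certain directions, and the estimator of Theorem 2 remains valid but need not be efficient.

## Appendix. Proofs of Theorems

The proofs use four lemmas, which are given in the Supplementary Materials below.

Let $R(j)$ consist of $j$ and the states reachable from it. Define
$$
\mathfrak g=\operatorname{span}\{G_{jk}:k\in R(j),\,k\ne j\},\quad
\mathcal A=\mathbb RI+\mathfrak g,\quad
\mathfrak g_0=\{M\in\mathfrak g:\operatorname{tr}M_C=0\text{ for all }C\in\mathcal C\}.
$$
The space $\mathfrak g$ consists of the matrices with zero row sums that vanish at $(j,k)$ unless $k\in R(j)$. Thus $\mathcal A$ is an algebra, $\mathfrak g$ is an ideal in it, and $(AB)_C=A_CB_C$ on $\mathcal A$. Both $P(s,t)$ and its inverse lie in $I+\mathfrak g$.

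A sequence $s=(s_0,\dots,s_N)$ is *feasible* if $s_l\in R(s_{l-1})$ for all $l$. Given $(X,S_0)$, feasible sequences have probabilities bounded away from zero, locally uniformly in $\omega$. The scores are therefore bounded and continuous in $\omega$, and (5) is upper semicontinuous. The matrices $J_{\det}$ and $J_T$ are continuous lower bounds for $J$, as shown below. Hence each equality in Theorems 1, 3 and 4 holds on a $G_\delta$ set, and it suffices to prove it on a dense set.

We call $\lambda$ *kinked* if it has two properties:

- Every $\lambda_e^{(q)}$ has finite one-sided derivatives on $(0,\tau)$.
- For each $e$, there is a dense set of points at which $\lambda_e^{(q)}$ is not differentiable and all the other $\lambda_f^{(q)}$ are.

For $\xi(X,S_0,\dots,S_N)\in L_2$, taken to be zero on infeasible sequences, define the multilinear form
$$
F_x(A_1,\dots,A_N)=\sum_s\pi_{1s_0}(x)\,\xi(x,s)\prod_lA_l^{(s_{l-1},s_l)}.
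$$
Its coefficients are integrable in $x$. For a fixed $l$, a time $t\in(\tau_{l-1},\tau_l)$ and $M\in\mathfrak g$, put
$$
H_M(t;x,b)=F_x\{P_1,\dots,P_{l-1},\,P(\tau_{l-1},t)MP(t,\tau_l),\,P_{l+1},\dots,P_N\}.
$$
When $M$ is a function of $r=(r_e)$, put $\psi_M(t)=E\,H_{M(r)}(t;X,b)$.

**Proof of Theorem 1.** Suppose that $\nu_{lC}(x)=0$. Then $\gamma_{lC}^{(j,k)}1(k\in C)=\delta_{lC}$ for all $j\in C$ and $k\in R(j)$. If $C$ is not closed, this gives $\delta_{lC}=0$. If $C$ is closed, it has at least two states, and $\gamma_{lC}$ is constant and hence singular. Both conclusions contradict (1). By continuity of $P_l$ and $\pi_{lj}\le1$, the function $\nu_{lC}$ is bounded away from zero. Also $\pi_{lj}\ge\pi_{1j}\prod_{m<l}P_m^{(j,j)}$ is bounded away from zero for non-absorbing $j$. So (2) is well defined and continuous in $\omega$.

Let $\mathcal G$ be the space of functions
$$
g=\sum_lV_l(X)^{(S_{l-1},S_l)}\big/P_l^{(S_{l-1},S_l)},
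$$
where the $V_l$ are square integrable and $\mathfrak g$-valued. It contains every score, with $V_l$ the derivative of $P_l$. It also contains the components of $\tilde\ell$. The summands of $g$ are martingale differences and $V_l$ has zero row sums, so
$$
E(gU_{lC}\mid X)=\sum_{j,k\in C}\gamma_{lC}^{(j,k)}V_l^{(j,k)}=\delta_{lC}\operatorname{tr}(P_l^{-1}V_l)_C.\tag{7}
$$
This is the derivative of $\det(P_l)_C$ in the direction $V_l$.

Let $\mathcal G_0$ be the subspace on which (7) vanishes for all $l$ and $C$. By (1), it contains every $\ell_h$. Since
$$
E(\ell_\theta U_{lC}\mid X)=\dot\delta_{lC}=E(\tilde\ell U_{lC}\mid X),
$$
it also contains the components of $\ell_\theta-\tilde\ell$. As $\tilde\ell\perp\mathcal G_0$, we obtain $J\ge J_{\det}$. So far Condition 2 has not been used.

Now let $\lambda$ be kinked, $\xi\perp\mathcal T$ and $g\in\mathcal G_0$. Then $M_l=P_l^{-1}V_l$ takes values in $\mathfrak g_0$, and
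$$
E(\xi g)=\sum_lE\,F_X(P_1,\dots,P_lM_l,\dots,P_N).\tag{8}
$$
This is zero by Lemma 2(iii). Hence $\mathcal T=\mathcal G_0$, and the efficient score is $\tilde\ell$. Kinked baselines are dense by Lemma 2. $\square$

**Proof of Theorem 2.** Unhatted quantities are evaluated at $\omega_n$ unless stated otherwise.

We use Theorem 11.3 of Györfi et al. (2002). For a response in $[0,1]$, it bounds the expected squared $L_2$ error of truncated least squares on a linear space of dimension $p$. The bound is a universal constant times $p(1+\log n)/n$, plus eight times the squared $L_2$ distance from the regression function to the space. For $P_l$ we apply it with regressor $(X,S_{l-1})$.

The elements of $P_l$ are entire in $x$ and uniformly bounded on each complex ball. Their Taylor polynomials of degree $k$ therefore have error $O(2^{-k})$ on the support of $X$. The $\pi_{lj}$ are uniformly Lipschitz, so Bernstein polynomials of degree $k$ have error $O(k^{-1/2})$. Hence, for the non-absorbing rows and some positive $\zeta_1,\zeta_2$,
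$$
\|\hat P-P\|_{L_2}=O_p(n^{-1/2}\log^{\zeta_1}n),\qquad\|\hat\pi-\pi\|_{L_2}=O_p(n^{-\zeta_2}).\tag{9}
$$
Because of the truncations, $1/\hat\nu-1/\nu$ and $Y-\delta-U$ are bounded by a power of $\log n$ times $|\hat P-P|+|\hat\pi-\pi|$. They thus tend to zero in $L_2$ at a polynomial rate.

Given the training half, and suppressing $l$,
$$
E(Y\mid X)-\delta=\Big\{\det\hat P_C-\det P_C+\sum_{j,k\in C}\hat\gamma^{(j,k)}(P-\hat P)^{(j,k)}\Big\}
+\sum_{j,k\in C}\Big(\frac{\pi_j}{\hat\pi_j}-1\Big)\hat\gamma^{(j,k)}(P-\hat P)^{(j,k)}.
$$
The term in braces is $O(|\hat P-P|^2)$. By (9), the variable $\dot\delta(Y-\delta)/\hat\nu-\dot\delta U/\nu$ has mean $o_p(n^{-1/2})$ and variance $o_p(1)$ given the training half. Chebyshev's inequality on each half shows that the gradient of (3) at $\theta_n$ is
$$
-2n^{-1}\sum_i\tilde\ell_i+o_p(n^{-1/2}).\tag{10}
$$
Up to a term free of $\theta$, the criterion (3) and its first two derivatives converge uniformly on $\Theta$, in probability, to
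$$
Q(\theta)=\sum_{l,C}E\big[\{\delta_{lC}(X;\theta)-\delta_{lC}(X;\theta_0)\}^2/\nu_{lC}(X;\omega_0)\big]
$$
and its derivatives.

Suppose that $Q(\theta)=0$. For almost every value of the other covariates, the sums in (1) at $\theta$ and $\theta_0$ agree on a bounded infinite set of $x_1$, and hence for all $x_1$. Exponentials with distinct exponents are linearly independent, so within each $\mathcal D_C$ the $\beta_{e1}$ are a permutation of the true ones. Matching coefficients and using the nonsingular covariance of $X$, we find that $\theta$ is a relabelling of $\theta_0$.

Likewise, $v^{\mathrm T}J_{\det}v=0$ gives identities
$$
\sum_{e\in\mathcal D_C}(v_{a_{le}}+a_{le}v_{\beta_e}^{\mathrm T}X)\exp(\beta_e^{\mathrm T}X)=0.
$$
The functions $e^{\beta_{e1}x_1}$ and $x_1e^{\beta_{e1}x_1}$ are linearly independent, so $v=0$. Thus the Hessian $2J_{\det}$ of $Q$ at $\theta_0$ is nonsingular.

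It follows that some relabelling $\theta^*$ of the minimizer of (3) is consistent, and it is itself a minimizer. A Taylor expansion, (10) and the Lindeberg theorem give the asserted limit for $\theta^*$.

It remains to show that $\Pr(\hat\theta=\theta^*)\to1$. By the compactness in Lemma 4, the average in (4) converges uniformly, in probability, to a constant plus
$$
\sum_{l,j,k}E\Big(\pi_{lj}(X;\omega_0)\big[\{P_l(X;\beta,\lambda)-P_l(X;\omega_0)\}^{(j,k)}\big]^2\Big).
$$
At $\theta^*$, the choice $\lambda_e=\lambda_{0e}+\sum_l(a^*_{le}-a_{0le})\chi_l$ makes this sum tend to zero. At every other relabelling, Lemma 4 and Condition 1 bound it away from zero. $\square$

**Proof of Theorem 3.** Shape directions do not change the law of $(X,S_0,T)$. So $\mathcal T$ is orthogonal to all functions of $(X,S_0,T)$, and $J\ge J_T$.

Take $\lambda$ as in Lemma 3 and $\xi\perp\mathcal T$. We show that $\xi$ is a function of $(X,S_0,T)$. The efficient score is then $E(\ell_\theta\mid X,S_0,T)$, which proves the theorem.

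Under Condition 4, $(r_e,r_f)$ determines $X$ and then $b$. By Lemmas 2(iii) and 3, for almost every $x$,
$$
F_x(A_1,\dots,A_lM,\dots,A_N)=0\qquad(A_1,\dots,A_N\in\mathcal A,\ M\in\mathfrak g_0).\tag{11}
$$
Fix a non-absorbing $j$, and let $R^\circ(j)$ be the set of states reachable from $j$ in at least one step. We claim that $u_j(u_k-u_{k'})^{\mathrm T}$ lies in the span of $\mathcal A\mathfrak g_0$ for all $k,k'\in R^\circ(j)$.

If $k,k'\ne j$, this matrix is $G_{jk}-G_{jk'}\in\mathfrak g_0$. If $j\in R^\circ(j)$, choose $i\ne j$ in the class of $j$ and $i'\in R(j)\setminus\{i,j\}$. This is possible because the class is not a closed pair. Then
$$
G_{ji}(G_{ii'}-G_{ij})=u_j(u_{i'}-u_j)^{\mathrm T},
$$
and the claim follows by linearity.

The feasible sequences with $S_0=j$ and $T=l$ satisfy $s_0=\dots=s_{l-1}=j$ and $s_l\in R^\circ(j)$. Call two of them, $s$ and $s'$, *compatible* if, for each $m>l$, the equality $s_{m-1}=s'_{m-1}$ implies $s_m=s'_m$. In that case there are stochastic zero–one matrices $A_m\in\mathcal A$ that send $s_{m-1}$ to $s_m$ and $s'_{m-1}$ to $s'_m$. By (11) and the claim,
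$$
0=F_x\{I,\dots,I,u_j(u_{s_l}-u_{s'_l})^{\mathrm T},A_{l+1},\dots,A_N\}=\pi_{1j}(x)\{\xi(x,s)-\xi(x,s')\}.
$$

The set $R^\circ(j)$ contains a closed class. If that class is an absorbing state, the sequence that stays there from $l$ onward is compatible with all the others. Otherwise the class has at least three states. Given $s$ and $s'$, we can then choose a third sequence that lies in the class from $l$ onward and differs from both at every $m\ge l$. It is compatible with both.

Hence $\xi(x,\cdot)$ is constant on $\{S_0=j,T=l\}$ whenever $\pi_{1j}(x)>0$. The event $\{S_0=j,T=\infty\}$ contains at most one sequence, so the proof is complete. $\square$

**Proof of Theorem 4.** Let $\lambda$ be kinked and $\xi\perp\mathcal T$.

(i) Let $r_{(j)}$ collect the $r_e$ with origin $j$. For a path $j_0\to\dots\to j_m\to k$ in $\mathcal D$ with $m\ge0$ and a continuous function $\varphi$, consider
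$$
\varphi(r_{(j_0)},\dots,r_{(j_m)})\,u_{j_0}(u_k-u_{j_m})^{\mathrm T}.\tag{12}
$$
Let $\mathfrak B$ be the closed span of these functions in the uniform norm on the support of $X$. Let $\mathfrak I$ be the closed span of those with $m\ge1$, together with the functions $\varphi(r_{(j)})(G_e-G_f)$ in which $e$ and $f$ both have origin $j$.

We first show that $\psi_M\equiv0$ for $M\in\mathfrak I$, by repeated use of Lemma 2(i). For $e$ and $f$ with origin $j$, start from $r_er_f(G_e-G_f)$. Bracketing with $r_gG_g$, where $g$ has origin $j$, multiplies it by $-r_g$.

For $e=(j_0,j_1)$ and $f=(j_1,k)$, start from $r_er_fu_{j_0}(u_k-u_{j_1})^{\mathrm T}$. Bracketing with $r_gG_g$ acts as follows.

- If $g=(j_1,k')$, it multiplies by $r_g$ and replaces $k$ by $k'$. A further bracket with $r_fG_f$ restores $k$.
- If the origin of $g$ is the index of the nonzero row, it multiplies by $-r_g$.
- If the destination of $g$ is the index of the nonzero row, it multiplies by $r_g$ and moves that row to the origin of $g$.

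For each generator of $\mathfrak I$, we thus obtain as $\varphi$ a fixed monomial times every monomial in its arguments. The $r_e$ range over a compact subset of $(0,\infty)$, so the Weierstrass theorem gives every continuous $\varphi$.

The product of two functions of the form (12) is zero or is of the same form for a concatenated path. So $\mathfrak B$ is an algebra. Choose one transition $e(j)$ out of each non-absorbing $j$. The continuous linear map
$$
M\mapsto M+\sum_jM^{(j,j)}G_{e(j)}
$$
sends (12) into $\mathfrak I$. Hence every element of $\mathfrak B$ with zero diagonal lies in $\mathfrak I$.

By the Peano series, $P(s,t)-I$ and $P_l^{-1}-I$ lie in $\mathfrak B$. For the given $v$ and a transition $e$ with origin $j$, the quantity $v_{\beta_e}^{\mathrm T}x$ is a linear function of $\log r_{(j)}$. By Duhamel's formula, the derivative of $P_l$ in the direction $v$ lies in $\mathfrak B$. The matrices that represent $v^{\mathrm T}\tilde\ell$ as an element of $\mathcal G$ are
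$$
-\sum_j\frac{v^{\mathrm T}\dot\delta_{lj}}{1-\delta_{lj}}\,u_ju_j^{\mathrm T}(P_l-I),
$$
with the sum over non-absorbing $j$. These also lie in $\mathfrak B$.

For $g=v^{\mathrm T}(\ell_\theta-\tilde\ell)\in\mathcal G_0$, each $M_l=P_l^{-1}V_l$ therefore lies in $\mathfrak B$ and has zero diagonal. So $\psi_{M_l}\equiv0$. Letting $t\uparrow\tau_l$ shows that (8) vanishes. Thus $g\in\mathcal T$ and $v^{\mathrm T}(J-J_{\det})v=0$. The matrix $J-J_{\det}$ is positive semidefinite, and (i) follows.

(ii) Put $e=(1,2)$, $f=(2,3)$ and $\Lambda_g(t)=\int_0^t\lambda_g$. Here $D=[G_e,G_f]=u_1(u_3-u_2)^{\mathrm T}$. Write $\xi(x,l,m)$ for the value of $\xi$ when $T=l$ and state 3 is first seen at examination $m$, with $m=N+1$ if it is never seen. Fix $l$ and put $\xi_m(x)=\xi(x,l,m)-\xi(x,l,m+1)$. Summation by parts gives
$$
H_D(t;x,b)=e^{-r_e\Lambda_e(t)+r_f\Lambda_f(t)}\sum_{m=l}^N\xi_m(x)\,e^{-r_f\Lambda_f(\tau_m)}.
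$$
Let $A=(\beta_e-\beta_f)^{\mathrm T}X$ and $B=\beta_f^{\mathrm T}X$. Conditioning on $(r_e,r_f)$ is the same as conditioning on $A$ and $y=B+b$. By Lemma 2(ii), Bayes' formula and continuity, for almost every value of $A$ and all real $y$,
$$
\sum_{m=l}^Ng_m(y)\exp\{-e^y\Lambda_f(\tau_m)\}=0,\qquad
g_m(y)=E\big[\xi_m(X)e^{(yB-B^2/2)/\sigma^2}\mid A\big].
$$
Each $g_m$ is the Laplace transform of a finite signed measure on a bounded interval $[-\kappa,\kappa]$.

Suppose that $m$ is the smallest index with $g_m\not\equiv0$. The numbers $\Lambda_f(\tau_m)$ increase strictly, so $g_m(y)$ decays faster than every exponential as $y\to\infty$. The function $e^{(\kappa+1)y}g_m(y)$ is entire of exponential type. It is bounded on the closed left half-plane and on the positive real axis. By the Phragmén–Lindelöf theorem in the two remaining quadrants, it is bounded and hence constant. It tends to zero as $y\to-\infty$, which is a contradiction.

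All the $g_m$ therefore vanish, and $E\{\xi(X,l,m)\mid A,B\}$ does not depend on $m$. In the direction $v$, the derivative of the conditional probability of $(l,m)$ depends on $X$ only through $(A,B)$. These derivatives sum to zero over $m$, and the derivative for $T=\infty$ is zero, because the law of $T$ does not involve $\beta_{23}$. Hence $E(\xi\,v^{\mathrm T}\ell_\theta)=0$, so $v^{\mathrm T}\ell_\theta\in\mathcal T$. $\square$

**Proof of Corollary 1.** Fix $\epsilon>0$. By density and the continuity of $J_{\det}$ or $J_T$, there are $\omega\in\mathcal N$, a vector $v$ with $c^{\mathrm T}v=1$, and a shape direction $h$ such that
$$
\iota'=E_\omega(v^{\mathrm T}\ell_\theta+\ell_h)^2\le\iota+\epsilon.
$$
The line through $\omega$ in this direction is a smooth submodel, parametrized by $c^{\mathrm T}\theta$, with information $\iota'$.

If $\iota'>0$, we use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). It bounds the local maximum risk for a bowl-shaped loss below by the expected loss of $N(0,1/\iota')$, which here is $2\Phi(-y\sqrt{\iota'})$. If $\iota'=0$, any finite number of local alternatives merge in total variation. Spacing them more than $2yn^{-1/2}$ apart and letting their number grow gives the bound one. Now let $\epsilon\downarrow0$.

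In the setting of Theorem 4(ii), every neighbourhood contains a point with $c^{\mathrm T}\theta\ne0$ and a generic baseline. There we may take $v$ along $\beta_{23}$, and $\iota'$ can be made arbitrarily small.

Finally, the probability in (6) is lower semicontinuous in $\omega$. The set on which it is at most $1/2$ for all $n$ is thus closed, and we have just shown that it has no interior. The union of these sets over integers $y$ contains every point of root-$n$ consistency. $\square$

**Proof of Corollary 2.** The sample space is finite. The space $\mathcal T$ is always contained in $\mathcal G_0$ in the Markov model, and in the orthogonal complement of the functions of $(X,S_0,T)$ in the random-effects model. These spaces have constant dimension, and the dimension of $\mathcal T$ is lower semicontinuous. The proofs of Theorems 1 and 3 therefore give equality on an open dense set. Take $\lambda$ in this set.

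Let $\xi_i=\ell_{h_i}$ be a basis of $\mathcal T$. Move $\theta$ to $\theta'$ and add $\sum_i\epsilon_ih_i$ to the baseline. The Jacobian of $(E\xi_i)_i$ in $\epsilon$ at $\omega$ is the Gram matrix of the basis. By the implicit function theorem, a small $\epsilon$ makes every $E\xi_i$ zero, as it is at $\omega$.

In the random-effects model, the two laws now give equal expectations to $\mathcal T$ and to its orthogonal complement, so they coincide. In the Markov model, consider the map that sends the matrices $P_l(x)\in I+\mathfrak g$ to the $E\xi_i$ and the block determinants. By (7), a direction in the kernel of its derivative has a score in $\mathcal G_0\cap\mathcal T^\perp=\{0\}$. It is then zero by Condition 1. The map is thus locally injective, and the transition matrices coincide. $\square$

## Supplementary Materials. Some Useful Lemmas

**Lemma 1.**

*(i) If $e$ and $f$ are adjacent and $D=[G_e,G_f]$, then $[G_e,D]=\pm D$ and $[G_f,D]=\pm D$. Otherwise $G_e$ and $G_f$ commute.*

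*(ii) A subspace of $\mathfrak g$ that contains all $[G_e,G_f]$ and is stable under all the maps $M\mapsto[G_f,M]$, for $e,f\in\mathcal D$, contains $\mathfrak g_0$.*

*(iii) For $s<t<z$ and $M\in\mathfrak g$, there are positive $c_1,c_2$ such that $\|P(s,t)MP(t,z)\|\le c_1\exp(-c_2e^b)$, uniformly on the support of $X$.*

*Proof.* We have $G_{jk}G_{im}=\{1(i=k)-1(i=j)\}u_j(u_m-u_i)^{\mathrm T}$. For distinct states $j,k,m$, this gives the following table, which proves (i).

| $e$ | $f$ | $D$ | $[G_e,D]$ | $[G_f,D]$ |
|---|---|---|---|---|
| $(j,k)$ | $(j,m)$ | $G_{jk}-G_{jm}$ | $-D$ | $-D$ |
| $(j,k)$ | $(k,m)$ | $G_{jm}-G_{jk}$ | $-D$ | $D$ |
| $(j,k)$ | $(k,j)$ | $G_{kj}-G_{jk}$ | $D$ | $D$ |

The second row, applied along simple paths, shows that the $G_e$ generate $\mathfrak g$ as a Lie algebra. The subspace in (ii) contains all iterated brackets of length at least two, and hence $[\mathfrak g,\mathfrak g]$. By the first and third rows, $[\mathfrak g,\mathfrak g]$ contains the difference of any two basis elements $G_{jk}$ whose origins are in the same class. These differences span $\mathfrak g_0$, because $\operatorname{tr}(G_{jk})_C=-1(j\in C)$.

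For (iii), it suffices to take $M=G_{jk}$. The matrix is then column $j$ of $P(s,t)$ times the difference of rows $k$ and $j$ of $P(t,z)$. Rescaling time shows that, over any interval of length $e^{-b}$, every transition probability to a reachable state exceeds a constant $c_0>0$. If $j$ is transient, the column has elements at most $(1-c_0)^{\lfloor e^b(t-s)\rfloor}$. Otherwise $j$ and $k$ lie in the same closed class. By coupling, the two rows then differ by at most $2(1-c_0)^{\lfloor e^b(z-t)\rfloor}$. $\square$

**Lemma 2.** *Kinked baselines are dense. If $\lambda$ is kinked and $\xi\perp\mathcal T$, then the following hold on each interval $(\tau_{l-1},\tau_l)$.*

*(i) Each $\psi_{r_eG_e}$ is constant. If $M$ is a $\mathfrak g$-valued polynomial in $r$ and $\psi_M$ is constant, then $\psi_{[r_fG_f,M]}\equiv0$ for every $f\in\mathcal D$.*

*(ii) For adjacent $e,f$ and every $t$, we have $E\{H_{[G_e,G_f]}(t;X,b)\mid r_e,r_f\}=0$.*

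*(iii) Suppose that $(r_e,r_f)$ determines $(X,b)$ for all adjacent $e,f$. Then for almost every $x$, every $b$ in the support of its law, and every $M\in\mathfrak g_0$,*
$$
F_x(P_1,\dots,P_lM,\dots,P_N)=0.
$$

*Proof.* Choose disjoint countable dense sets $\{t_{e1},t_{e2},\dots\}\subset(0,\tau)$, one for each $e$. Approximate $\lambda_e$ by a polynomial and add a small multiple of $\sum_i2^{-i}(t-t_{ei})_+^{q+1}$. The $q$th derivative of this sum is convex, with kinks exactly at the $t_{ei}$. This proves density.

For kinked $\lambda$ and functions $g_f\in C^{q+1}$ on an open interval,
$$
\sum_fg_f\lambda_f\equiv0\quad\text{implies}\quad g_f\equiv0\text{ for all }f.\tag{13}
$$
Indeed, $q$ differentiations show that $\sum_fg_f\lambda_f^{(q)}$ is continuously differentiable. So $g_e$ vanishes wherever $\lambda_e^{(q)}$ alone has a kink, and these points are dense.

For a shape direction $h$ supported in the $l$th interval, Duhamel's formula gives
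$$
0=E(\xi\ell_h)=\sum_e\int h_e(t)\,\psi_{r_eG_e}(t)\,dt.
$$
Thus each $\psi_{r_eG_e}$ is constant. The forward and backward equations give
$$
\partial_tH_M=\sum_f\lambda_fr_fH_{[G_f,M]},\qquad\psi_M'=\sum_f\lambda_f\psi_{[r_fG_f,M]}.\tag{14}
$$
Differentiation under the expectation is allowed because $e^b$ has all moments and is independent of $X$. By induction, (14) shows that all $H_M$ and $\psi_M$ are $C^{q+1}$ in $t$. Now (13) proves (i).

Let $D=[G_e,G_f]$. By (i) and Lemma 1(i),
$$
E\{r_e^ir_f^jH_D(t;X,b)\}=0\qquad(i,j\ge1).
$$
The signed measure $\mu(\cdot)=E[r_er_fH_D\,1\{(r_e,r_f)\in\cdot\}]$ therefore has all moments zero. By Lemma 1(iii), $|\mu|$ has an exponential moment. Its Fourier transform is analytic near $\mathbb R^2$ and has all derivatives zero at the origin. Hence $\mu=0$, which proves (ii).

Under the assumption in (iii), part (ii) gives $H_D(t;X,b)=0$ almost surely for each rational $t$. By continuity, for almost every $x$ this holds for all $t$ and all $b$ in the support. Fix such a pair $(x,b)$. The space $\{M\in\mathfrak g:H_M(\cdot\,;x,b)\equiv0\}$ contains every $[G_e,G_f]$. By (13) and (14), it is stable under brackets with each $G_f$. It contains $\mathfrak g_0$ by Lemma 1(ii). Let $t\uparrow\tau_l$. $\square$

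**Lemma 3.** *In the random-effects model, there is a dense set of kinked $\lambda$ such that, for almost every $x$, the tensors $P_1\otimes\dots\otimes P_N$, $b\in\mathbb R$, span $\mathcal A^{\otimes N}$.*

*Proof.* First let every $r_e$ equal $w>0$, and allow arbitrary integrable baselines. Let $e_1,e_2,\dots$ list $\mathcal D$ a total of $K$ times over. In the $l$th interval, activate these transitions one at a time, with positive integrals $c_{li}$ that are jointly linearly independent over the rationals. Since $G_e^2=-G_e$,
$$
P_l=\prod_i\{I+(1-y_{li})G_{e_i}\},\qquad y_{li}=e^{-wc_{li}}.
$$
Suppose that a linear functional vanishes on $\bigotimes_lP_l$ for all $w$. Its value is a polynomial in the $y_{li}$, and distinct monomials are exponentials in $w$ with distinct exponents. So the polynomial is zero. Taking coefficients in the variables $1-y_{li}$, we see that the functional vanishes on every tensor product of words of length at most $K$ in the $G_e$, including the empty word.

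These words span $\mathcal A$, because the word along a simple path $j_0\to\dots\to j_m$ equals $u_{j_0}(u_{j_m}-u_{j_{m-1}})^{\mathrm T}$. Hence there are values $w_1,\dots,w_p$ whose tensors form a basis of $\mathcal A^{\otimes N}$. For a general baseline $\lambda$, let $\Delta(\lambda)$ be the determinant of the coordinates of the tensors at these values. It is continuous in $L_1$, so $\Delta(\lambda^*)\ne0$ for some smooth $\lambda^*$.

Given a kinked $\lambda$, put $\lambda_e^\epsilon=(1-\epsilon_0)\lambda_e+\epsilon_e\lambda_e^*$. For each $x$, the function
$$
\epsilon\mapsto\Delta\big\{(e^{\beta_e^{\mathrm T}x}\lambda_e^\epsilon)_{e\in\mathcal D}\big\}
$$
is entire. It is nonzero at $\epsilon_0=1$, $\epsilon_e=e^{-\beta_e^{\mathrm T}x}$, and hence at Lebesgue almost every $\epsilon$. By Fubini's theorem, for almost every $\epsilon$ it is nonzero at almost every $x$. For small $\epsilon$, the baseline $\lambda^\epsilon$ is positive, kinked and close to $\lambda$. $\square$

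**Lemma 4.** *In the Markov model, the functions $P_l(\cdot\,;\omega)$ with $\theta\in\Theta$ form a relatively compact set in the uniform norm on the support of $X$. Under Condition 3, if $\theta_m$ tends to a nontrivial relabelling of $\theta_0$, then $P_1(\cdot\,;\omega_m)$ cannot tend to $P_1(\cdot\,;\omega_0)$ in $L_2$.*

*Proof.* Let $\mathcal K$ be the set of vectors $L=(L_e)$ of nondecreasing functions on $[0,1]$ with $L_e(0)=0$, $L_e(1)=1$ and $\sum_eL_e(t)=|\mathcal D|t$. These functions are uniformly Lipschitz, so $\mathcal K$ is compact. For $y\in\mathbb C^{|\mathcal D|}$, put
$$
\Psi(L;y)=\prod_{(0,1]}\Big(I+\sum_ey_eG_e\,dL_e\Big)=I+\sum_ey_eG_e+O(|y|^2).
$$
Each iterated integral in the Peano series is continuous on $\mathcal K$. So $\Psi$ is jointly continuous, and it is entire in $y$. A change of time gives $P_l(x;\omega)=\Psi\{L;(a_{le}e^{\beta_e^{\mathrm T}x})_e\}$ for some $L\in\mathcal K$. This proves the first assertion.

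Suppose that the second assertion fails. By compactness, there are $L,L'\in\mathcal K$ and a nontrivial permutation $\varrho$ of $\mathcal D$ such that
$$
\Psi\{L;(y_e)_e\}=\Psi\{L';(y_{\varrho(e)})_e\}\tag{15}
$$
at $y_e=a_{1e}e^{\beta_e^{\mathrm T}x}$, computed at $\theta_0$, for almost every $x$. Fix a typical value of the covariates other than $x_1$. By analyticity, (15) holds for all complex $x_1$.

As $x_1$ runs along the imaginary axis, Kronecker's theorem shows that $y$ is dense in a product of circles centred at zero. By Cauchy's formula, the two sides of (15) have the same Taylor coefficients. The linear terms give $\sum_ey_eG_e=\sum_ey_{\varrho(e)}G_e$ for all $y$. The $G_e$ are linearly independent, so $\varrho$ is the identity, which is a contradiction. $\square$

## References

Agrachev, A., Baryshnikov, Y. and Sarychev, A. (2016), 'Ensemble controllability by Lie algebraic methods', *ESAIM: Control, Optimisation and Calculus of Variations* **22**, 921–938.

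An, M. Y. (2004), 'Likelihood-based estimation of a proportional-hazard, competing-risk model with grouped duration data', EconWPA working paper, Urban/Regional 0407013.

Barry, D. and Hartigan, J. A. (1987), 'Asynchronous distance between homologous DNA sequences', *Biometrics* **43**, 261–276.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018), 'Double/debiased machine learning for treatment and structural parameters', *Econometrics Journal* **21**, C1–C68.

Friz, P. and Shekhar, A. (2013), 'Doob–Meyer for rough paths', *Bulletin of the Institute of Mathematics, Academia Sinica (New Series)* **8**, 73–84.

Gomon, D. and Putter, H. (2024), 'Non-parametric estimation of transition intensities in interval censored Markov multi-state models without loops', arXiv:2409.07176.

Goodman, G. S. (1970), 'An intrinsic time for non-stationary finite Markov chains', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **16**, 165–180.

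Gu, Y., Zeng, D., Heiss, G. and Lin, D. Y. (2024), 'Maximum likelihood estimation for semiparametric regression models with interval-censored multistate data', *Biometrika* **111**, 971–988. arXiv:2209.07708.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002), *A Distribution-Free Theory of Nonparametric Regression*, Springer, New York.

Hahn, J. (1994), 'The efficiency bound of the mixed proportional hazard model', *Review of Economic Studies* **61**, 607–629.

Jackson, C. H. (2011), 'Multi-state models for panel data: the msm package for R', *Journal of Statistical Software* **38**(8), 1–28.

Kalbfleisch, J. D. and Lawless, J. F. (1985), 'The analysis of panel data under a Markov assumption', *Journal of the American Statistical Association* **80**, 863–871.

Li, J.-S. and Khaneja, N. (2006), 'Control of inhomogeneous quantum ensembles', *Physical Review A* **73**, 030302.

Prentice, R. L. and Gloeckler, L. A. (1978), 'Regression analysis of grouped survival data with application to breast cancer data', *Biometrics* **34**, 57–67.

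Schick, A. (1986), 'On asymptotically efficient estimation in semiparametric models', *Annals of Statistics* **14**, 1139–1151.

Sontag, E. D. (1992), 'Universal nonsingular controls', *Systems & Control Letters* **19**, 221–224.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge University Press, Cambridge.
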